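# Memorization Beyond the Singular Values in Attention-only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

What a Transformer of width $d$ can memorize is limited by the best rank-$d$ logit matrix in KL-divergence, and one attention layer reaches this limit. The limit is usually estimated from the singular values of the table to be learned. We show that this estimate can be wrong by a superpolynomial factor, even when every probability is within one percent of uniform.

For every prescribed spectrum on $N$ contexts, we build two tables having that spectrum up to a vanishing error. On the first, the spectral tail bounds the loss from below, up to constants. The second is memorized with vanishing loss at width $\exp((\log N)^\theta)$, for an absolute constant $\theta<1$. We also show that, for probabilities bounded below, a convex program determines the optimal width up to a square.

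## 1 Introduction

An Attention-only Transformer (AoT) with one layer and enough heads can match any logit matrix of rank $d$ [1, 2]. Its ability to memorize a distribution therefore depends on a single quantity: the smallest KL-divergence attainable in rank $d$.

For the squared loss, the Eckart–Young theorem gives the answer: keep the $d$ largest singular values and pay for the others. Near the uniform distribution, the KL-divergence agrees with a squared loss to second order. This motivates the least-squares solutions of [1], and the common use of spectra to estimate the width a language model needs.

Does the spectral tail really measure what a narrow model must forget? We prove that it does not, even after an arbitrary polynomial change of width. Cross-entropy charges only linearly for a logit that is much too low. A model can lower its rank by making rare, very large errors of that sign, and this saving can be applied recursively.

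We prove three results.

- **Singular values can overestimate the width superpolynomially** (Theorem 3, the main result). On some nearly uniform tables with $N$ contexts, least squares of any rank $o(N)$ learns a vanishing part of the information. An AoT of width $\exp((\log N)^\theta)=N^{o(1)}$ learns all but a vanishing part. A random table with asymptotically the same singular values needs width $\Omega(N)$.
- **An exactly flat spectrum does not prevent compression** (Theorem 2). The width needed for the Walsh–Hadamard table lies between the orders $N^{1/2}$ and $N^{0.873}$.
- **A convex program succeeds where least squares fails** (Theorem 1). If probabilities are bounded below, every model of width $d$, whatever its weights, can be matched in polynomial time at width $O(d^2)$.

## 2 Related work

**Spectral estimates.** The rank constraint on logits is the softmax bottleneck of [3]. Levy and Goldberg [4] replace a likelihood objective by a singular value decomposition. Upper bounds on the loss by spectral tails appear in [1, Theorem 2], in [5], and for contrastive learning in [6]. We do not contradict these bounds. We show that the tail gives no converse, even for bounded logits.

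**Sparse tables.** Noiseless look-up tables need only width 2 [1], and distributions supported on $k$ tokens need only width $2k$ [7]. These savings rely on probabilities that vanish. Our tables stay close to uniform in every entry.

**Matrix rigidity.** Alman and Williams [8] showed that changing few entries lowers the rank of the Walsh–Hadamard matrix. The closest result to ours is due to Malykhin [9]: $N$ Walsh functions can be approximated in $L^p$, for $p<2$, from a space of dimension $N^{1-c}$. Theorem 2 is a one-sided form of this for $p=1$, with an explicit exponent. Its lower bound shows that this matrix can only give a polynomial saving. The superpolynomial saving of Theorem 3 is, to our knowledge, new. Amplifying a gap by composing Boolean functions is a classical idea [10], and one-sided polynomial approximation is standard in pseudorandomness [11].

**Rank and norms.** Theorem 1 combines Lewis bases [12], familiar in $\ell_1$ low-rank approximation [13], with the max-norm relaxation [14] and a random projection. Corollary 1 is an analogue of Forster's sign-rank bound [15]. The counting argument for random tables follows [16].

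## 3 Attention-only Transformers

### 3.1 Formalism

A *table* consists of a prior $\mu_1\ge\dots\ge\mu_N>0$ on contexts $x\in[N]$ and of distributions $\pi_x=\pi(\cdot|x)$ with full support on tokens $y\in[M]$. For a logit matrix $Z\in\mathbb R^{N\times M}$ with rows $Z_x$, let

$$d_{KL}(\pi,Z)=\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(\pi_x\,\|\,\mathrm{softmax}(Z_x)\big),\qquad \mathrm{OPT}_d(\pi)=\inf_{\operatorname{rank}Z\le d}d_{KL}(\pi,Z).$$

Logarithms are natural unless a base is shown. The following known result turns our statements about $\mathrm{OPT}_d$ into statements about Transformers. No proof below depends on it.

**Proposition 1** ([2, Proposition 1 and Theorem 1])**.** *Let the contexts be distinct token sequences of equal length. Every Transformer of embedding dimension $d$ has divergence at least $\mathrm{OPT}_d(\pi)$. One-layer AoTs of embedding dimension $d$, with $\lceil N/d\rceil$ heads of dimension $d$, come arbitrarily close to this value.*

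### 3.2 Approximation with bounded weights

The infimum defining $\mathrm{OPT}_d$ is taken over a set that is neither convex nor bounded. We first compare it with a tractable problem.

Let $\nu=\mathbb E_{x\sim\mu}\pi_x$ be the token marginal, and put

$$\rho(x,y)=\frac{\pi(y|x)}{\nu(y)},\qquad \delta=\min\rho,\qquad \Lambda=\max(1,\log\max\rho).$$

Write $\gamma_2(Z)\le R$ if $Z_{xy}=\langle u_x,v_y\rangle$ for vectors, of any dimension, with $\max_x|u_x|\cdot\max_y|v_y|\le R$. Define

$$C_R(\pi)=\min_{\gamma_2(Z)\le R}d_{KL}(\pi,\ \log\nu+Z),$$

where $\log\nu$ is added to each row. This is a convex program.

**Theorem 1.** *Let $d\ge1$, $\varepsilon>0$ and $R=3(d+2)\Lambda^2/(\delta\varepsilon)$. Then*

$$C_R(\pi)\le \mathrm{OPT}_d(\pi)+\varepsilon .$$

*If $\varepsilon\le1$ and $k=\lceil 2R^2/\varepsilon\rceil$, then also*

$$\mathrm{OPT}_{k+1}(\pi)\le C_R(\pi)+\varepsilon .$$

*In that case, a randomized algorithm running in time polynomial in the input size and $R$ returns logits of rank $O(d^2\Lambda^4\delta^{-2}\varepsilon^{-3})$ with expected divergence at most $\mathrm{OPT}_d(\pi)+3\varepsilon$.*

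Theorem 1 also gives a spectral lower bound that is valid for arbitrary weights. Let $I(\pi)=\mathbb E_x\mathrm{KL}(\pi_x\|\nu)$ be the best loss of a model that ignores the context. Let $\sigma$ be the largest singular value of the kernel $\rho-1$ between $L^2(\mu)$ and $L^2(\nu)$.

**Corollary 1.** *For every $d\ge1$,*

$$I(\pi)-\mathrm{OPT}_d(\pi)\le 2\Lambda\sqrt{3(d+2)\sigma/\delta}.$$

**Remark:** For fixed $\delta$ and $\Lambda$, learning a constant amount of information thus requires $d\gtrsim1/\sigma$. The quadratic approximation would predict the stronger requirement $d\gtrsim1/\sigma^2$. Theorem 2 shows that this prediction is false.

## 4 Optimal Linear Mappings

Let $A\in\{\pm1\}^{N\times M}$ have rows summing to zero, and let $0<\eta<1$. The associated *sign table* is

$$\pi^A(y|x)=\frac{1+\eta A_{xy}}{M}=\mathrm{softmax}(\beta A_x)_y,\qquad \beta=\operatorname{artanh}\eta .$$

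Its centered probabilities and its centered log-probabilities are both multiples of $A$. It therefore does not matter which of the two spectra we use.

**Notations:** Let $s_1\ge\dots\ge s_N$ be the singular values of $\operatorname{diag}(\sqrt\mu)A/\sqrt M$. Then $\sum_j s_j^2=1$, and the best rank-$d$ approximation of $A$ has mean squared error $\sum_{j>d}s_j^2$. The uniform prediction has divergence

$$I_\eta=\tfrac{1+\eta}2\log(1+\eta)+\tfrac{1-\eta}2\log(1-\eta).$$

Functions on $\{\pm1\}^n$ are identified with multilinear polynomials $F=\sum_S\hat F(S)z_S$. Their expectations are taken under the uniform distribution.

Our upper bounds all come from the identity

$$d_{KL}(\pi^A,Z)=\mathbb E_x\Big[\mathbb E_{\pi_x}(\beta A_x-Z_x)+\log\mathbb E_{\pi_x}e^{Z_x-\beta A_x}\Big].$$

If $Z=\beta P$ and $P\le A$ entrywise, the logarithm is non-positive. Since $\pi^A\le2/M$, we get

$$P\le A\quad\Longrightarrow\quad d_{KL}(\pi^A,\beta P)\le2\beta\ \mathbb E_{x\sim\mu,\ y\text{ uniform}}\,[A_{xy}-P_{xy}].\tag{1}$$

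So it is enough to approximate $A$ from below in $L^1$. The error in $L^2$ may be enormous.

### 4.1 Flat spectrum

The basic saving comes from a square root. Halving the frequency of a slow oscillation on the cube divides its typical Fourier degree by about four. Squaring an approximation of the slower oscillation restores the frequency and only doubles the degree. Squaring also turns a small $L^2$ error into a small $L^1$ error, which is the error that (1) measures.

**Lemma 1.** *Let $\varphi_n(z)=\exp\big(\mathrm i\frac\pi4\sum_{j=1}^n z_j\big)$ and $1-1/\sqrt2<\alpha\le1/2$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, some complex polynomial $p$ and real polynomial $h$, both of degree at most $\alpha n$, satisfy*

$$|\varphi_n-p|\le h\ \text{ on }\{\pm1\}^n,\qquad \mathbb E h\le e^{-cn}.$$

**Theorem 2.** *Let $H$ be the Walsh–Hadamard matrix of order $2^n$, let $N=M=2^{n+1}$, and take*

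$$A=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}$$

*with the uniform prior. All $N/2$ non-zero singular values are equal. Nevertheless, for an absolute $c>0$ and all large $N$,*

$$\mathrm{OPT}_d(\pi^A)\le\beta N^{-c}\qquad\text{whenever } d\ge N^{0.873}.$$

*If $\eta$ is fixed and $d=o(\sqrt N)$, then $\mathrm{OPT}_d(\pi^A)\to I_\eta$.*

### 4.2 Arbitrary spectrum

By Corollary 1, a superpolynomial saving needs a few singular values that stand above the rest. Their total mass can still vanish. We obtain such matrices by applying Lemma 1 at every level of a recursion.

For odd $m$, let

$$g(z)=\sqrt2\,\sin\Big(\frac\pi4\sum_{j=1}^m z_j\Big).$$

This function is odd and takes the values $\pm1$. Let $F_0$ be the product of $K$ variables. Obtain $F_{j+1}$ from $F_j$ by replacing each variable with $g$ applied to $m$ fresh variables.

**Lemma 2.** *There are an odd integer $m\ge13$ and an integer $n_0\ge 1$ such that, for all $K\ge n_0$ and $J\ge1$:*

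*(a) some real polynomial $P\le F_J$ has at most $2^{4K(m/3)^J}$ monomials and satisfies $\mathbb E[F_J-P]\le2e^{-K}$;*

*(b) the coefficients with $\hat F_J(S)^2>2^{-K(m/2)^J/2}$ have total squared mass at most $e^{-K/16}$.*

The different growth rates, $m/3$ and $m/2$, give the main theorem.

**Theorem 3.** *There is an absolute constant $\theta<1$ with the following property. Let $N$ be large enough, $M=2N^2$ and $\varepsilon_N=\exp(-\frac19\sqrt{\log N})$. For every prior $\mu$ there are two matrices $A,B\in\{\pm1\}^{N\times M}$, with rows summing to zero, whose singular values both satisfy*

$$\sum_{j=1}^N|s_j^2-\mu_j|\le\varepsilon_N,\tag{2}$$

*and such that, for every $0<\eta<1$,*

$$\mathrm{OPT}_d(\pi^A)\le\beta\,\varepsilon_N\qquad\text{for all } d\ge\exp\big((\log N)^\theta\big),\tag{3}$$

$$\mathrm{OPT}_d(\pi^B)\ge\frac{I_\eta}{3}\sum_{j\ge1000d}\mu_j\qquad\text{for all } d\ge1.\tag{4}$$

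Since $\mu$ is arbitrary, (2) prescribes any spectrum. Take the uniform prior, or the Zipf prior $\mu_j\propto1/j$. At the width $\exp((\log N)^\theta)$, and at every fixed power of it, the spectral tail is $1-o(1)$. At these widths an AoT memorizes $\pi^A$ almost perfectly, while every Transformer has loss at least $I_\eta/3-o(1)$ on $\pi^B$.

The next statement compares this with least squares. Let $\|Z\|^2$ be the variance of $Z_{xy}$ over a uniform token $y$, averaged over $x\sim\mu$.

**Corollary 2.** *For the matrix $A$ of Theorem 3, every $Z$ of rank at most $D$ satisfies*

$$d_{KL}(\pi^A,Z)\ge I_\eta-\eta\,\|Z\|\Big(\varepsilon_N+\sum_{j\le D}\mu_j\Big)^{1/2}.$$

*In particular, fix $\eta$, take $\mu$ uniform and let $D=o(N)$. Then the rank-$D$ truncated singular value decomposition of $\beta A$ has divergence at least $I_\eta-o(1)$. So does the weighted least-squares solution of [1, Lemma 2], for every unembedding of rank $D$.*

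**Remarks:** Corollary 2 also shows that large logits are necessary. With the uniform prior, a model of width $o(N)$ and vanishing loss must have $\|Z\|\to\infty$, although the target logits are $\pm\beta$. Our model is nearly exact on almost all entries and far too low on a few. The algorithm of Theorem 1 finds a model of width $N^{o(1)}$ with vanishing loss from the table alone.

The order of limits explains why the quadratic expansion misses this solution. The expansion applies when $N$ is fixed and $\eta\to0$. Theorem 3 gives a small relative loss as soon as $\eta\gg\varepsilon_N$, with $\eta$ bounded away from 1.

## 5 Conclusion

The width needed to memorize a distribution cannot be read from its spectral tail, even up to a polynomial and even near the uniform distribution. For probabilities bounded below, it can be read up to a square from a convex relaxation of the cross-entropy itself.

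Our tables are constructed, and we make no claim that natural language behaves like them. The constant $\theta$ given by the proof is close to 1. We do not know whether width $(\log N)^{O(1)}$ is possible in Theorem 3, nor the right exponent in Theorem 2. Theorem 1 depends polynomially on $1/\delta$, so it leaves open the case of tables with very small probabilities.

## A Proofs for approximation with bounded weights

We use Lewis' lemma [12] in the following form. Every subspace of $L^1(\nu)$ of dimension $r\ge1$ has a basis $v=(f_1,\dots,f_r)$ such that

$$\mathbb E_\nu|v|=1,\qquad \mathbb E_\nu\big[vv^T/|v|\big]=I_r/r.$$

Here $|v|$ is the pointwise Euclidean norm, and $0/0=0$.

*Proof of Theorem 1.* **From rank to norm.** Let $Z$ have rank at most $d$, and put $\ell_x=\log(\mathrm{softmax}(Z_x)/\nu)$. The matrix $\ell$ has rank at most $d+2$. Replace by zero each row on which the model does worse than $\nu$. This increases neither the rank nor the loss. Every row now satisfies $\mathbb E_\nu e^{\ell_x}=1$ and $\mathbb E_{\pi_x}\ell_x\ge0$.

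Write $\ell_x^\pm$ for the positive and negative parts. The variational formula for the divergence gives

$$\delta\,\mathbb E_\nu\ell_x^-\le\mathbb E_{\pi_x}\ell_x^-\le\mathbb E_{\pi_x}\ell_x^+\le\mathrm{KL}(\pi_x\|\nu)+\log\mathbb E_\nu e^{\ell_x^+}\le\Lambda+\log2 .$$

Also $\mathbb E_\nu\ell_x^+\le\mathbb E_\nu e^{\ell_x}=1$. Hence $\mathbb E_\nu|\ell_x|\le3\Lambda/\delta$.

If $\ell=0$, it is already feasible. Otherwise, take a Lewis basis $v$ of its row space, of dimension $r\le d+2$, and write $\ell_x=\langle u_x,v\rangle$. Then

$$|u_x|^2/r=\mathbb E_\nu\big[\ell_x^2/|v|\big]\le|u_x|\,\mathbb E_\nu|\ell_x|,$$

so $|u_x|\le3(d+2)\Lambda/\delta$. Call a token $y$ heavy if $|v(y)|>\Lambda/\varepsilon$. Heavy tokens have $\nu$-mass at most $\varepsilon/\Lambda$. Setting their columns to zero gives a matrix $\ell'$ with $\gamma_2(\ell')\le R$.

To bound the loss of $\ell'$, use $\log t\le t-1$. For any matrix $W$,

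$$d_{KL}(\pi,\log\nu+W)\le\mathbb E_{\mu\otimes\nu}\big[\rho\log\rho-\rho W+e^W-\rho\big].$$

The integrand is non-negative, and equality holds for $W=\ell$. Passing to $\ell'$ changes the integrand only on heavy columns, where it becomes $\rho\log\rho+1-\rho$. Since $\mathbb E_x\rho(x,y)=1$, its average on each such column is at most $\Lambda$. The loss therefore grows by at most $\varepsilon$. Taking the infimum over $Z$ proves the first inequality.

**From norm to rank.** Let $Z_{xy}=\langle u_x,v_y\rangle$ be feasible for $C_R$. Let $G$ have $k$ rows and independent standard Gaussian entries, and put $Z'_{xy}=\langle Gu_x,Gv_y\rangle/k$. Then $\mathbb E Z'=Z$.

Each of the $k$ terms of $\langle Gu,Gv\rangle$ is distributed as $\lambda_+X_1^2-\lambda_-X_2^2$. Here $X_1,X_2$ are independent standard Gaussians and $\lambda_\pm=(|u||v|\pm\langle u,v\rangle)/2$, so $\lambda_+^2+\lambda_-^2\le R^2$. We have $\log\mathbb E e^{t(X_1^2-1)}\le2t^2$ for $|t|\le1/4$, and $k\ge4R$. Therefore

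$$\mathbb E e^{Z'_{xy}}\le e^{Z_{xy}+2R^2/k}.$$

Jensen's inequality, applied to the log-partition function of each row, gives

$$\mathbb E\,d_{KL}(\pi,\log\nu+Z')\le d_{KL}(\pi,\log\nu+Z)+\varepsilon.$$

The matrix $\log\nu+Z'$ has rank at most $k+1$. This proves the second inequality.

**The algorithm.** The feasible matrices are the off-diagonal blocks of the positive semidefinite matrices of order $N+M$ with diagonal entries at most $R$. The objective is convex and 2-Lipschitz for the entrywise maximum norm. The ellipsoid method therefore solves the program to accuracy $\varepsilon$ in the stated time. We then apply the random projection. □

*Proof of Corollary 1.* If $\gamma_2(Z)\le R$, the inequalities of Jensen and Cauchy–Schwarz give

$$I(\pi)-d_{KL}(\pi,\log\nu+Z)\le\mathbb E_{\mu\otimes\nu}[(\rho-1)Z]\le\sigma\big(\mathbb E|u_x|^2\,\mathbb E|v_y|^2\big)^{1/2}\le\sigma R .$$

By Theorem 1, $I(\pi)-\mathrm{OPT}_d(\pi)\le3\sigma(d+2)\Lambda^2/(\delta\varepsilon)+\varepsilon$ for all $\varepsilon>0$. Optimize over $\varepsilon$. □

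## B Proofs for Optimal Linear Mappings

*Proof of Lemma 1.* Put $s=\sum_jz_j$ and

$$\psi=e^{\mathrm i\pi s/8}=\prod_{j=1}^n\big(\cos\tfrac\pi8+\mathrm i z_j\sin\tfrac\pi8\big),$$

so that $\psi^2=\varphi_n$. Under the weights $|\hat\psi(S)|^2$, the size $|S|$ is binomial with parameters $n$ and $a=\sin^2\frac\pi8=\frac12(1-1/\sqrt2)$.

Let $\tau=(\alpha-2a)/4\in(0,1)$. Let $u$ be the part of $\psi$ of degree at most $(a+\tau)n$. Parseval's identity and Hoeffding's inequality give

$$\mathbb E|\psi-u|^2\le e^{-2\tau^2n}.$$

Take $p=u^2$. Both $p$ and the real polynomial $|u|^2$ have degree at most $(\alpha-2\tau)n$.

The function $\psi-u$ is symmetric, so it depends only on $s$. Each attainable value $s$ with $|s|\le\tau n$ has probability at least $e^{-\tau^2n}/(n+1)$. This follows from the usual entropy bound on binomial coefficients and from $\mathrm{KL}(\frac{1+t}2\|\frac12)\le t^2$. Hence

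$$|\psi-u|\le\kappa:=\sqrt{n+1}\,e^{-\tau^2n/2}\qquad\text{when }|s|\le\tau n .$$

For large $n$ we have $\kappa\le1$, so $|\varphi_n-p|\le3\kappa$ on this set. Everywhere, $|\varphi_n-p|\le1+|u|^2$.

Let $k=\lfloor\tau^3n\rfloor$ and define

$$w=\Big(\frac{s}{\tau n}\Big)^{2k},\qquad h=3\kappa+(1+|u|^2)\,w .$$

Then $|\varphi_n-p|\le h$ everywhere, and $\deg h\le(\alpha-2\tau)n+2k\le\alpha n$.

It remains to bound the mean of $h$. We have $\mathbb E s^{2k}\le(2k-1)!!\,n^k\le(kn)^k$, so $\mathbb E w\le\tau^k$. We also have $\max w\le\tau^{-2k}\le e^{\tau^2n}$, because $2\tau\log(1/\tau)\le1$. Since $|u|^2\le2+2|\psi-u|^2$,

$$\mathbb E h\le3\kappa+3\tau^k+2e^{-\tau^2n}.$$

This is exponentially small in $n$. □

*Proof of Theorem 2.* Index $H$ by $x,y\in\{0,1\}^n$, and let $z_j=(-1)^{x_j+y_j}$. Writing $|\cdot|$ for the Hamming weight, we have $2\langle x,y\rangle=|x|+|y|-|x\oplus y|$. Hence

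$$H_{xy}=e^{-\mathrm i\pi n/4}\,\mathrm i^{|x|}\,\mathrm i^{|y|}\,\varphi_n(z).$$

Every entry of $A$ thus has the form $uv\,\varphi_n(z)$, where $|u|=|v|=1$, $u$ depends only on the row and $v$ only on the column.

Apply Lemma 1 with $\alpha=0.293$, and put $P=\operatorname{Re}(uv\,p(z))-h(z)$. Then $0\le A-P\le2h(z)$, and $z$ is uniform on a uniform entry. By (1), the divergence of $\beta P$ is at most $4\beta e^{-cn}$.

Each monomial $z_S$ is a matrix of rank one. With $H_2$ the binary entropy in bits, $H_2(0.293)<0.8726$, so for large $N$

$$\operatorname{rank}P\le3\sum_{j\le\alpha n}\binom nj\le3\cdot2^{H_2(\alpha)n}\le N^{0.873}.$$

This proves the upper bound, after decreasing $c$. For the lower bound, $\nu$ is uniform and $I(\pi^A)=I_\eta$. Apply Corollary 1 with $\delta=1-\eta$, $\Lambda=1$ and $\sigma=\eta\sqrt{2/N}$. □

*Proof of Lemma 2.* Take $c$ and $n_0$ from Lemma 1 with $\alpha=1/3$. Fix an odd $m\ge\max(13,18/c)$, and put $K_j=K(m/3)^j$. Then $K_{j+1}\ge4K_j$ and $cK_{j+1}\ge6K_j$.

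**Part (a), one monomial.** Let $k\le K_j$, and let $Q=\pm\prod_{l=1}^kg(z^{(l)})$, where the $z^{(l)}$ are disjoint blocks of $m$ variables. We claim that some polynomial $Q^-\le Q$ in these $km$ variables satisfies

$$\deg Q^-\le K_{j+1},\qquad\mathbb E[Q-Q^-]\le2^{1+K_j/2}e^{-6K_j}.\tag{5}$$

If $km\le K_{j+1}$, take $Q^-=Q$. Otherwise let $n=km>K_{j+1}\ge n_0$. Since

$$g(z)=\frac{\varphi_m(z)-\varphi_m(-z)}{\mathrm i\sqrt2},$$

we can expand

$$Q=\sum_{t\in\{\pm1\}^k}c_t\,\varphi_n(z^t),\qquad z^t=(t_1z^{(1)},\dots,t_kz^{(k)}),\qquad|c_t|=2^{-k/2}.$$

Apply Lemma 1 to all $n$ variables at once, and set

$$Q^-=\sum_t\Big(\operatorname{Re}\big(c_t\,p(z^t)\big)-|c_t|\,h(z^t)\Big).$$

Then $0\le Q-Q^-\le2\sum_t|c_t|h(z^t)$. The mean of the right side is at most $2^{1+k/2}e^{-cn}$, and $\deg Q^-\le n/3\le K_{j+1}$. This proves (5).

Treating the $k$ blocks together is essential. It makes the error exponentially small in $K_j$, although $m$ is a constant.

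**Part (a), induction.** We construct polynomials $P_j\le F_j$ of degree at most $K_j$, with at most $2^{4K_j}$ monomials, such that

$$\mathbb E[F_j-P_j]\le\sum_{l<j}e^{-K_l}\le2e^{-K}\le1 .$$

Start from $P_0=F_0$. Given $P_j=\sum_Sa_Sz_S$, note that $|a_S|\le\mathbb E|P_j|\le2$.

Substitute $g$ for each variable of $P_j$. The resulting polynomial lies below $F_{j+1}$. Its mean gap is still $\mathbb E[F_j-P_j]$, because the values of $g$ on disjoint blocks are independent uniform signs. It has the form $\sum_S|a_S|Q_S$, with each $Q_S$ as above. Define

$$P_{j+1}=\sum_S|a_S|\,Q_S^-.$$

Then $P_{j+1}\le F_{j+1}$ and $\deg P_{j+1}\le K_{j+1}$. Each $Q_S^-$ involves at most $mK_j=3K_{j+1}$ variables. The number of monomials is therefore at most

$$2^{4K_j}\cdot2^{3K_{j+1}}\le2^{4K_{j+1}}.$$

By (5), the mean gap increases by at most

$$2\cdot2^{4K_j}\cdot2^{1+K_j/2}e^{-6K_j}\le2^{6.5K_j}e^{-6K_j}\le e^{-K_j}.$$

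This completes the induction, and $P=P_J$ proves (a).

**Part (b).** We have $\varphi_m=2^{-m/2}\sum_S\mathrm i^{|S|}z_S$ and $g=\sqrt2\operatorname{Im}\varphi_m$. So $\hat g(S)^2=2^{1-m}$ when $|S|$ is odd, and $\hat g(S)=0$ otherwise.

A monomial $S'$ of $F_{j+1}$ arises from a monomial $S$ of $F_j$ by choosing an odd subset in the block of each variable of $S$. Odd subsets are non-empty, so $S'$ determines $S$, and

$$\hat F_{j+1}(S')^2=\hat F_j(S)^2\,2^{(1-m)|S|}.\tag{6}$$

Thus a set $S_j$ with law $\hat F_j(\cdot)^2$ is generation $j$ of a branching process with $K$ ancestors. The children of each individual form a uniform odd subset of $[m]$. Their number has mean $\lambda=m/2$ and variance $m/4$.

It follows that $|S_{J-1}|=\lambda^{J-1}\sum_{l=1}^KW_l$, where the $W_l$ are independent, non-negative and of mean 1. The variance formula for branching processes gives

$$\operatorname{Var}W_l\le\frac{m/4}{\lambda(\lambda-1)}\le1.$$

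Therefore $\mathbb E e^{-W_l/4}\le1-\frac14+\frac{2}{32}\le e^{-3/16}$, and

$$\mathbb P\Big(\sum_lW_l\le K/2\Big)\le e^{K/8}e^{-3K/16}=e^{-K/16}.$$

Outside this event, (6) and $m-1\ge\lambda$ give $\hat F_J(S_J)^2\le2^{-K\lambda^J/2}$. □

*Proof of Theorem 3.* **Parameters.** Let $J$ be the least integer with $(m^2/2)^J\ge4\log_2N$, and let $K=m^J$. Then $K\ge2\sqrt{\log N}$, so Lemma 2 applies for large $N$. Let $F=F_J$, and let $P$ be as in part (a).

Put $\theta_0=\log(m^2/3)/\log(m^2/2)<1$ and fix $\theta\in(\theta_0,1)$. We have

$$K(m/3)^J=(m^2/3)^J\le(2m^2\log_2N)^{\theta_0}.$$

So $P$ has at most $\exp((\log N)^\theta)$ monomials when $N$ is large.

Call $S$ *large* if $\hat F(S)^2>N^{-2}$. By part (b), the large sets have total squared mass $\zeta\le e^{-K/16}$.

**The matrix $A$.** Since $g$ is odd, negating all the variables below one variable of $F_0$ negates $F$. Write this as $F(\chi z)=-F(z)$, where $\chi$ is a fixed sign vector and products are coordinatewise.

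Draw independent uniform points $\xi_1,\dots,\xi_N$ and $\omega_1,\dots,\omega_{N^2}$ of the cube on which $F$ is defined. Put $\omega_{N^2+y}=\chi\omega_y$ for $y\le N^2$, and define

$$A_{xy}=F(\xi_x\omega_y),\qquad P_{xy}=P(\xi_x\omega_y).$$

The rows of $A$ sum to zero, and $P\le A$ entrywise. Each monomial contributes a matrix of rank one, so the matrix $P$ has rank at most $\exp((\log N)^\theta)$. Each $\xi_x\omega_y$ is uniform. By Markov's inequality, with probability at least $2/3$,

$$\mathbb E_{x\sim\mu,\ y\text{ uniform}}[A_{xy}-P_{xy}]\le6e^{-K}.$$

On this event, (1) gives (3) for large $N$.

**The spectrum of $A$.** Let $\Delta=\operatorname{diag}(\sqrt\mu)$ and $\hat G=AA^T/M$. The $s_j^2$ are the eigenvalues of $\Delta\hat G\Delta$. By Lidskii's inequality,

$$\sum_j|s_j^2-\mu_j|\le\|\Delta(\hat G-I)\Delta\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm.

Given the $\xi_x$, each entry of $\hat G$ is an average of $N^2$ independent signs, with mean

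$$G_{xx'}=\sum_S\hat F(S)^2(\xi_x)_S(\xi_{x'})_S .$$

Split $G=G_1+G_2$, where $G_1$ collects the large sets. Then

$$\hat G-I=(G_1-\zeta I)+E_1+E_2,\qquad E_1=\hat G-G,\qquad E_2=G_2-(1-\zeta)I .$$

The matrix $G_1$ is positive semidefinite with diagonal $\zeta$. Hence $\|\Delta(G_1-\zeta I)\Delta\|_*\le2\zeta$.

Every entry of $E_1$ has second moment at most $N^{-2}$. The same holds for $E_2$: its diagonal vanishes, and its other entries have second moment $\sum_{S\text{ not large}}\hat F(S)^4\le N^{-2}$. For $E\in\{E_1,E_2\}$, this gives

$$\mathbb E\|\Delta E\Delta\|_*\le\sqrt N\Big(\sum_{x,x'}\mu_x\mu_{x'}N^{-2}\Big)^{1/2}=N^{-1/2}.$$

With probability at least $2/3$, the left side of (2) is therefore at most $6\zeta+6N^{-1/2}$. This is below $\varepsilon_N$ for large $N$. The two events intersect, so some draw satisfies both (2) and (3).

**The matrix $B$.** Let $B=(B_0,-B_0)$, where $B_0$ is a uniformly random $N\times N^2$ sign matrix. The entries of $BB^T/M-I$ have second moment at most $N^{-2}$. The preceding estimate gives (2) with probability tending to 1.

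Warren's theorem [17] states that $T$ real polynomials of degree at most 2 in $v\le T$ variables take at most $(8eT/v)^v$ sign patterns without zeros. Consider the first $n$ rows of $B_0$, with $1000\le n\le N$, and put $T=nN^2$. A matrix of this size and of rank at most $n/1000$ factors with at most $T/500$ variables. Such matrices have at most $(4000e)^{T/500}\le e^{T/50}$ sign patterns without zeros. Zero entries can be removed by perturbing the factors, without changing the other signs.

By Hoeffding's inequality, a fixed pattern agrees with $B_0$ on more than $2T/3$ of these entries with probability at most $e^{-T/18}$. Take a union bound over the patterns and over $n$. With probability tending to 1, for every such $n$, every matrix of rank at most $n/1000$ fails to have the strict sign of $B_0$ on at least a third of the entries of the first $n$ rows. Fix $B$ with this property and with (2).

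Let $Z$ have rank at most $d$. The matrix of differences $Z_{x,y}-Z_{x,N^2+y}$ also has rank at most $d$. Let $b_x$ be the fraction of entries in its row $x$ that fail to have the strict sign of $B_0$.

Each pair of tokens $\{y,N^2+y\}$ has mass $N^{-2}$ under $\pi^B_x$. Within a failing pair, the model gives the likelier token conditional probability at most $1/2$, so the conditional divergence is at least $I_\eta$. By the chain rule,

$$d_{KL}(\pi^B,Z)\ge I_\eta\sum_x\mu_xb_x .$$

Finally, $\sum_{x\le n}b_x\ge n/3$ whenever $1000d\le n\le N$. Summation by parts, with $\mu_{N+1}=0$, gives

$$\sum_x\mu_xb_x\ge\frac13\sum_{n=1000d}^{N}n(\mu_n-\mu_{n+1})\ge\frac13\sum_{j\ge1000d}\mu_j .$$

This proves (4). □

*Proof of Corollary 2.* Centering the rows of $Z$ preserves its loss and does not increase its rank. Jensen's inequality, followed by von Neumann's trace inequality and Cauchy–Schwarz, gives

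$$I_\eta-d_{KL}(\pi^A,Z)\le\eta\,\mathbb E_{x\sim\mu,\ y\text{ uniform}}[A_{xy}Z_{xy}]\le\eta\,\|Z\|\Big(\sum_{j\le D}s_j^2\Big)^{1/2}.$$

Now apply (2).

A truncated singular value decomposition of $\beta A$ has $\|Z\|\le\beta$. Each row of the weighted least-squares solution is an orthogonal projection of $\beta A_x$ for the covariance under $\pi^A_x$. Its variance under $\pi_x^A$ is thus at most $\beta^2$. Since $\pi_x^A\ge(1-\eta)/M$, we get $\|Z\|\le\beta/\sqrt{1-\eta}$. In both cases $\|Z\|$ is bounded independently of $N$. □
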